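# Block thresholding for multivariate density estimation: the computational cost of local and global adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a density of Hölder smoothness $s$ on the unit cube in fixed dimension $d$. Accuracy is measured by pointwise squared error, by integrated squared error, and by the cut norm, which is the largest error in the probability of a product event. Given upper bounds on $s$ and on the density, a block thresholding estimator attains the optimal adaptive rates under all three losses. Its cut norm rate is $n^{-s/(2s+1)}$ in every dimension. For $d\le2$ these rates are attained in polynomial time.

For $d\ge3$ we prove the following under the hypergraphic planted clique hypothesis. No polynomial time estimator attains the cut norm rate at two different values $s\ge d/4$. None attains it together with the optimal pointwise rate, even for a known $s>1/2$, although linear estimators attain each rate separately. For $s\ge d/4$, the best polynomial time exponent compatible with pointwise optimality is $2s/(4s+d)$. On any bounded range of such $s$, every polynomial time estimator is matched in all three rate exponents by one member of a one-parameter family of block thresholding estimators.

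*AMS subject classification:* primary 62G07; secondary 62G20, 68Q17

*Keywords:* Adaptive estimation; Block thresholding; Computational lower bound; Cut norm; Hölder space

## 1. Introduction

A density estimate is seldom used for only one purpose. It should be accurate at individual points and as a whole, and it should not require the smoothness of the density to be known. The statistical price of these demands is well understood. Adaptation is free under integrated squared error and costs a logarithmic factor at a point [8,19]. Over some Besov classes there is also a logarithmic conflict between the local and global minimax rates [10].

Block thresholding meets the local and global demands together. It was developed for densities in [15,17], and its simultaneous optimality in regression was established by Cai [9]. Chicken and Cai [11] showed that blocks of length $\log n$ give a univariate density estimator with the optimal adaptive rates under both losses. These procedures cost little more to compute than a linear estimator with known bandwidth. Schmidt-Hieber [23] treated all $L^p$ losses at once, and asked whether there is a general method for merging estimators that are optimal under different losses.

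In the present paper we ask whether adaptivity can have a computational price when it has no statistical one. Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1)^d$, where $d$ is fixed. Besides

$$E(\hat f(x_0)-f(x_0))^2\qquad\text{and}\qquad E\|\hat f-f\|_2^2,$$

we consider the risk $E\|\hat f-f\|_\square$, where

$$\|g\|_\square=\sup_{A_1,\dots,A_d}\Big|\int_{A_1\times\cdots\times A_d}g\Big| \tag{1}$$

and the $A_i$ range over Borel sets. This is the cut norm [13]. It measures the largest error in the probability of an event defined by separate conditions on the coordinates. When $d=1$ it is equivalent to the $L^1$ norm. In any dimension it controls the $L^1$ error of every univariate marginal.

When $s$ is known, a linear estimator with bandwidth $n^{-1/(2s+1)}$ attains the minimax cut norm rate $n^{-s/(2s+1)}$. We show that this rate can be attained adaptively, together with the optimal rates for the other two losses. For $d\le2$ this can be done in polynomial time.

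For $d\ge3$, under the hypergraphic planted clique hypothesis, it cannot. A polynomial time estimator loses a power of $n$ if it must adapt between two smoothness values $s\ge d/4$. It also loses a power of $n$ if it must be locally optimal at a known $s>1/2$. For $s\ge d/4$ we determine these powers exactly and show that block thresholding attains them.

Computational limits on adaptation were found by Shah, Balakrishnan and Wainwright [24] and by Pananjady and Samworth [22], in models with unknown permutations. There the estimator adapts to a combinatorial structure. Here the parameter spaces are ordinary Hölder balls, and all that has to be chosen is a bandwidth. We know of no earlier computational barrier for this classical form of adaptation. Minimax estimation in cut distance has been studied for graphons [18].

The exponent $d/4$ is the familiar computational threshold for tensor problems [3,16,27], and we use tools from that literature. Those results do not directly give our lower bound. The raw empirical coefficients are already accurate in cut norm, so an accurate estimator need not reveal a planted signal. Nor can its loss be evaluated efficiently by any known method. The new step is to show that an estimator which retains weak signals, while reducing pure noise by any power of $n$, can be amplified into a test.

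Section 2 describes the bases, the function spaces and the model of computation. The estimators are defined in Section 3, and the theorems are stated in Section 4. Section 5 compares the rates. Section 6 contains the proofs.

## 2. Wavelets, function spaces and computation

Fix an integer $N\ge1$. We use tensor products of the piecewise polynomial wavelets of Alpert [2], of degree less than $N$. Resolution levels are indexed by $M=1,2,4,\dots$. The orthonormal basis functions at level $M$ are

$$M^{d/2}\Psi(Mx-k),\qquad k\in\{0,\dots,M-1\}^d,$$

where the type $\Psi$ runs through a fixed finite set. Each type has the form $\Psi(x)=\prod_i\psi_i(x_i)$, with $\psi_i$ bounded, supported on $[0,1)$ and of unit $L^2$ norm. Each is orthogonal to polynomials of degree less than $N$. The scaling functions are included as additional types at $M=1$.

For each level and type, define the arrays

$$\theta_k=M^d\int\Psi(Mx-k)f(x)\,dx,\qquad \hat\theta_k=\frac{M^d}{n}\sum_{m=1}^n\Psi(MX_m-k).$$

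Then $f$ is the sum, over levels and types, of the functions $g_\theta(x)=\sum_k\theta_k\Psi(Mx-k)$.

Fix $L>1$ and $\delta>0$. Let $s^*$ be the largest integer smaller than $s$. The class $\Lambda^s$ consists of the densities whose derivatives of orders $0,\dots,s^*$ are bounded by $L$, and whose derivatives of order $s^*$ are Hölder continuous with exponent $s-s^*$ and constant $L$. The local class $\Lambda^s(x_0)$ consists of the densities bounded by $L$ that satisfy these conditions within sup-distance $\delta$ of $x_0$. For $s\le N$, Taylor's theorem gives

$$|\theta_k|\le CM^{-s} \tag{2}$$

whenever the cell $k$ lies in a region where the Hölder conditions hold. Throughout, $C$ and $c$ are positive constants that do not depend on $n$, $M$, $f$ or $x_0$.

The minimax integrated squared error over $\Lambda^s$ is of order $n^{-2s/(2s+d)}$, and the optimal adaptive pointwise rate is $(\log n/n)^{2s/(2s+d)}$. The minimax cut norm risk is at least $cn^{-s/(2s+1)}$. To see this, take densities that depend on $x_1$ only. The loss is at least half the $L^1$ error of the first marginal, so the classical univariate lower bound applies.

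An estimator is *polynomial time* if it has the following form. A randomized algorithm reads polynomially many binary digits of the data. In time polynomial in $n$, it returns a program that evaluates $\hat f$ in polynomial time, with $\|\hat f\|_\infty\le n^C$. The estimate need not be a density. This covers the usual kernel and wavelet estimators, with bandwidths at least $n^{-C}$ chosen by any polynomial time rule.

Our lower bounds use the following standard conjecture [5,20,27].

**Hypothesis HPC$_d$.** Consider the random $d$-uniform hypergraph on $V$ vertices in which hyperedges are present independently with probability $1/2$. Under the alternative, all hyperedges within a uniformly random set of $\lceil V^\gamma\rceil$ vertices are added. For no $\gamma\in(0,1/2)$ is there a randomized polynomial time test between these distributions with both error probabilities tending to zero as $V\to\infty$.

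## 3. The estimators

### 3.1. Norms of coefficient arrays

For arrays at level $M$, put $\langle\theta,\theta'\rangle=M^{-d}\sum_k\theta_k\theta'_k$ and

$$|\theta|_\infty=\max_k|\theta_k|,\qquad|\theta|_2=\langle\theta,\theta\rangle^{1/2},\qquad|\theta|_\square=\max_{u_i\in[-1,1]^M}\langle\theta,u_1\otimes\cdots\otimes u_d\rangle .$$

The last maximum is attained at sign vectors. We have $|\theta|_\square\le|\theta|_2\le|\theta|_\infty$ and

$$\|g_\theta\|_\infty\le C|\theta|_\infty,\qquad\|g_\theta\|_2=|\theta|_2,\qquad\|g_\theta\|_\square\le|\theta|_\square. \tag{3}$$

For the last inequality, take $u_i(j)=M\int_{A_i}\psi_i(Mx-j)\,dx$.

We also need a computable norm $|\theta|_*\ge|\theta|_\square$. For $d=1$, take $|\theta|_*=|\theta|_\square$, the normalized $\ell^1$ norm. For $d=2$, take the maximum of $M^{-2}\sum_{j,k}\theta_{jk}\,y_j\cdot z_k$ over Euclidean unit vectors $y_j,z_k$. This is a semidefinite program, and Grothendieck's inequality gives $|\theta|_*\le2|\theta|_\square$; see [1].

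For $d\ge3$, let $P=M^{\lfloor d/2\rfloor}$ and $Q=M^d/P^2\in\{1,M\}$. Grouping the coordinates, regard $\theta$ as a list of $P\times P$ matrices $T_1,\dots,T_Q$. For a symmetric $P^2\times P^2$ matrix $G$, define

$$G^\Gamma_{(J,K),(J',K')}=G_{(J,K'),(J',K)}.$$

Let $\mathcal G$ be the set of $G$ with unit diagonal such that $G$ and $G^\Gamma$ are both positive semidefinite. Set

$$|\theta|_*^2=\max_{G\in\mathcal G}\frac1{QP^4}\sum_{i=1}^Q\operatorname{vec}(T_i)^{\mathsf T}G\operatorname{vec}(T_i). \tag{4}$$

This defines a norm, computed by a semidefinite program, and $|\theta|_*\le|\theta|_\infty$. For sign vectors $y,z$, the matrix $(y\otimes z)(y\otimes z)^{\mathsf T}$ belongs to $\mathcal G$. The Cauchy–Schwarz inequality in the index $i$ therefore gives $|\theta|_\square\le|\theta|_*$. The norm (4) is a version of the tensor relaxations in [3,16].

### 3.2. Block thresholded estimators

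Let $l=\log n$. For a sufficiently large constant $C_0=C_0(d,N,L)$, put

$$\tau_\infty=C_0\Big(\sqrt{\frac{M^dl}{n}}+\frac{M^dl}{n}\Big),\qquad \tau_2=C_0\sqrt{\frac{M^d+l}{n}},\qquad \tau_\square=C_0\sqrt{\frac{M+l}{n}}.$$

For $d\le2$, let $\tau_*=2\tau_\square$. For $d\ge3$, let $\tau_*=C_0(l^3M^{d/2}/n)^{1/2}$ if $M^{d/2}\le n$, and $\tau_*=\infty$ otherwise.

Partition the cube into dyadic subcubes of a fixed side $\delta_0\le\min(\delta,1)$. A *block* is the part of an array that belongs to one subcube, with the other entries set to zero.

Fix $b\in[0,1]$. At levels $M\le\max(n^b,1/\delta_0)$ keep the empirical coefficients. At levels $M>n$ set them to zero. At every other level, replace each empirical block $\hat\theta_B$ by an array $\tilde\theta_B$, supported on that block, which solves

$$\text{minimize }|\vartheta|_\infty\quad\text{subject to}\quad|\vartheta-\hat\theta_B|_\infty\le\tau_\infty,\quad|\vartheta-\hat\theta_B|_2\le\tau_2,\quad|\vartheta-\hat\theta_B|_*\le\tau_*. \tag{5}$$

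Any feasible array within $1/n$ of the minimum will do. Denote the resulting wavelet series by $\hat f_b$.

The feasible set in (5) is convex, is polynomially bounded, and contains a ball of inverse polynomial radius about $\hat\theta_B$. The ellipsoid method [14] therefore makes $\hat f_b$ a polynomial time estimator. Rounding errors can be made smaller than any fixed negative power of $n$, and we suppress them.

Let $\hat f^\square$ be defined like $\hat f_0$, with the last constraint replaced by $|\vartheta-\hat\theta_B|_\square\le\tau_\square$.

**Remark.** The minimizer in (5) is zero exactly when the block is below threshold in all three norms. Otherwise the block is shrunk as far as the data permit. This view of thresholding is taken from Donoho [12]. The blocks are a fixed fraction of a level, and so are close to those of [17].

## 4. Local and global adaptivity

Without a limit on computation, the three losses are compatible.

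**Theorem 1.** *For every $d\ge1$, $0<s\le N$ and $x_0$, the estimator $\hat f=\hat f^\square$ satisfies*

$$\sup_{f\in\Lambda^s(x_0)}E(\hat f(x_0)-f(x_0))^2\le C(\log n/n)^{2s/(2s+d)},$$

$$\sup_{f\in\Lambda^s}E\|\hat f-f\|_2^2\le Cn^{-2s/(2s+d)},\qquad \sup_{f\in\Lambda^s}E\|\hat f-f\|_\square\le Cn^{-s/(2s+1)}.$$

*If $d\le2$, the polynomial time estimator $\hat f_0$ satisfies the same bounds.*

In higher dimensions the polynomial time estimators exhibit a trade-off.

**Theorem 2.** *Let $d\ge3$ and $b\in[0,1]$. For every $0<s\le N$ and $x_0$,*

$$\sup_{f\in\Lambda^s(x_0)}E(\hat f_b(x_0)-f(x_0))^2\le C\big[n^{bd-1}+(\log n/n)^{2s/(2s+d)}\big],$$

$$\sup_{f\in\Lambda^s}E\|\hat f_b-f\|_2^2\le C\big[n^{bd-1}+n^{-2s/(2s+d)}\big],$$

$$\sup_{f\in\Lambda^s}E\|\hat f_b-f\|_\square\le C\Big[n^{(b-1)/2}+\min\big\{n^{-bs},(\log^3n/n)^{2s/(4s+d)}\big\}\Big].$$

The choice $b=1/(2s+1)$ gives the minimax cut norm rate at one value of $s$. The choice $b=0$ gives optimal adaptivity under both squared error losses, with a slower cut norm rate. Our main result is that this trade-off is unavoidable under HPC$_d$.

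Define the *exponent* of a nonnegative sequence $R_n$ to be $\sup\{r:R_n=O(n^{-r})\}$. For a given estimator, let $r(s)$ be the exponent of $\sup_{f\in\Lambda^s}E\|\hat f-f\|_\square$. Write $E_0$ for expectation under the uniform density.

**Theorem 3.** *Let $d\ge3$ and assume HPC$_d$. Let $\hat f$ be a polynomial time estimator such that, for some $b\ge0$,*

$$E_0\|\hat f-1\|_\square\le n^{(b-1)/2+o(1)}\qquad\text{or}\qquad E_0\|\hat f-1\|_2^2\le n^{bd-1+o(1)}. \tag{6}$$

*Then for every $s>0$, with $\bar s=\max(s,d/4)$,*

$$r(s)\le\max\Big\{b\bar s,\ \frac{2\bar s}{4\bar s+d}\Big\}.$$

The uniform density belongs to every $\Lambda^s$, and the integrated risk is at most the largest pointwise risk. Taking $b=1/(2t+1)$ and $b=1/(2s+d)$ gives the two parts of the next result.

**Corollary 1.** *Let $d\ge3$, assume HPC$_d$, and let $\hat f$ be a polynomial time estimator.*

(a) *If $d/4\le s<t$ and $r(t)=t/(2t+1)$, then*

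$$r(s)\le\max\Big\{\frac{s}{2t+1},\frac{2s}{4s+d}\Big\}<\frac{s}{2s+1}.$$

(b) *If $s>1/2$ and $\sup_x\sup_{f\in\Lambda^s}E(\hat f(x)-f(x))^2\le n^{-2s/(2s+d)+o(1)}$, then*

$$r(s)\le\max\Big\{\frac14,\frac{2s}{4s+d}\Big\}<\frac{s}{2s+1}.$$

Part (a) applies in particular to data-driven bandwidth selection. In part (b) the estimator may depend on $s$. Thus, under HPC$_d$, no general polynomial time method can merge two estimators that are optimal under different losses, even when both are linear and a simultaneously optimal estimator exists.

Theorems 2 and 3 together determine the attainable exponents.

**Theorem 4.** *Let $d\ge3$ and assume HPC$_d$. For every polynomial time estimator $\hat f$ there is a single $b\in[0,1]$ with the following property. For all $s\in[d/4,N]$ and each of the three losses, the exponent of the maximum risk of $\hat f_b$ over $\Lambda^s$ is at least that of $\hat f$. Here the pointwise risk is also maximized over the point.*

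## 5. Comparison of the rates

Table 1 gives cut norm exponents for $s=2$. The first two rows are the best exponents among estimators with the optimal pointwise exponent. The last row is what follows from an optimal integrated squared error bound alone.

**Table 1.** Cut norm exponents for $s=2$. For $d\ge3$, optimality in the second row assumes HPC$_d$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=8$ |
|---|---|---|---|---|---|
| Unlimited computation | 2/5 | 2/5 | 2/5 | 2/5 | 2/5 |
| Polynomial time | 2/5 | 2/5 | 4/11 | 1/3 | 1/4 |
| Implied by the $L^2$ bound | 2/5 | 1/3 | 2/7 | 1/4 | 1/6 |

The rows correspond to effective dimensions $1$, $\max(1,d/2)$ and $d$.

Some complexity assumption is needed, since if P $=$ NP then $\hat f^\square$ can be computed in polynomial time. The lower bounds determine powers of $n$ but not logarithmic factors. For $s<d/4$ our upper and lower exponents do not in general agree.

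## 6. Proofs of theorems

### 6.1. Preliminaries

We use Talagrand's inequality in the following form [4]. Let $Z$ be the supremum of $|n^{-1}\sum_mh(X_m)-Eh(X_1)|$ over a countable class of functions bounded by $U$ and with variances at most $v$. Then

$$\Pr\big(Z>2EZ+C(\sqrt{vt/n}+Ut/n)\big)\le e^{-t}.$$

We also use two matrix inequalities [25,26]. Let $S_i$ be independent centered $p\times p$ random matrices. With $\|\cdot\|$ the operator norm, let $v$ bound both $\|\sum ES_iS_i^{\mathsf T}\|$ and $\|\sum ES_i^{\mathsf T}S_i\|$. If $\|S_i\|\le U$, then

$$\Pr\Big(\Big\|\sum S_i\Big\|>C(\sqrt{vt}+Ut)\Big)\le2pe^{-t}. \tag{7}$$

Without a boundedness assumption,

$$E\Big\|\sum S_i\Big\|\le C\sqrt{v\log2p}+C\log(2p)\big(E\max_i\|S_i\|^2\big)^{1/2}. \tag{8}$$

**Lemma 1.** *If $d\ge3$, $f\le L$ and $M^{d/2}\le n$, then $E|\hat\theta-\theta|_*\le C(l^3M^{d/2}/n)^{1/2}$.*

**Proof.** Let $n'$ be Poisson with mean $n$ and let $\varepsilon_m$ be random signs, all independent of each other and of an infinite sample from $f$. Put

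$$W_k=\sum_{m\le n'}\varepsilon_m\Psi(MX_m-k).$$

The expected norm of a sum of independent symmetric terms increases with the number of terms, and $\Pr(n'\ge n)\ge1/2$. Hence symmetrization gives

$$E|\hat\theta-\theta|_*\le4M^dn^{-1}E|W|_*. \tag{9}$$

Write $W$ as a list of matrices $W_1,\dots,W_Q$. For a matrix $T$, let $A(T)=(\operatorname{vec}T\operatorname{vec}T^{\mathsf T})^\Gamma$. This is the symmetric operator $Z\mapsto TZ^{\mathsf T}T$. Its norm is at most $\|T\|^2$, and its square is $Z\mapsto TT^{\mathsf T}ZT^{\mathsf T}T$.

The map $\Gamma$ preserves the trace inner product. For $G\in\mathcal G$, the matrix $G^\Gamma$ is positive semidefinite with trace $P^2$. Therefore

$$|W|_*^2\le M^{-d}\Big\|\sum_iA(W_i)\Big\|. \tag{10}$$

Let $\omega=n/M^{d/2}\ge1$ and $v_0=Ln/M^d$. The entries of $W$ are independent and symmetric. Their second moments are at most $v_0$ and their fourth moments are at most $C(v_0+v_0^2)$. It follows that $EA(W_i)$ is diagonal and

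$$\Big\|\sum_iEA(W_i)\Big\|\le Qv_0\le L\omega .$$

Writing $T=W_i$, the entries of $EA(T)^2$ are

$$\sum_{p,p'}E\,T_{Jp}T_{J'p}T_{p'K'}T_{p'K}.$$

If $J\ne J'$, then in each term one of the first two factors lies in a row containing no other factor, so the term vanishes. The same holds with columns if $K\ne K'$. The diagonal entries are at most $C(P^2v_0^2+v_0)$. Hence

$$\Big\|\sum_iEA(W_i)^2\Big\|\le C(QP^2v_0^2+Qv_0)\le C\omega^2 .$$

Conditionally on $n'$, apply (7) to $W_i$, with $U=C$ and $v=Ln'/(QP)$. Take a union bound over $i$, integrate the tail, and average over $n'$. Since $QP\ge M^{d/2}$, this gives

$$E\max_i\|W_i\|^4\le Cl^4\big(1+n/(QP)\big)^2\le Cl^4\omega^2.$$

Now (8), applied to $A(W_i)-EA(W_i)$, gives $E\|\sum_iA(W_i)\|\le Cl^3\omega$. Combine this with (9) and (10). ∎

**Lemma 2.** *Let $f\le L$ and let $C_0$ be large enough. With probability at least $1-n^{-2d-2}$, every block at a thresholded level satisfies*

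$$|\hat\theta_B-\theta_B|_\bullet\le\tau_\bullet,\qquad\bullet\in\{\infty,2,\square,*\}.$$

**Proof.** Each norm is unchanged if we reverse the signs of all entries having a given value of one index $k_i$. Restriction to a product set is an average of compositions of such sign changes, so it does not increase any of the norms. It therefore suffices to treat whole arrays. There are $O(l)$ of them.

Each entry $\hat\theta_k$ is an average of variables bounded by $CM^d$ with variance at most $LM^d$. Bernstein's inequality and a union bound give the case $\bullet=\infty$.

For any array $w$,

$$\langle w,\hat\theta\rangle=n^{-1}\sum_mg_w(X_m).$$

If $|w|_2\le1$, then $g_w(X_1)$ is bounded by $CM^{d/2}$ and has variance at most $L$. Also $E|\hat\theta-\theta|_2^2\le LM^d/n$. Talagrand's inequality gives the case $\bullet=2$.

If $w$ is one of the at most $2^{dM}$ products of sign vectors, then $|g_w|\le C$. Hoeffding's inequality gives the case $\bullet=\square$, and hence the case $\bullet=*$ for $d\le2$. It also gives, at every level,

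$$E|\hat\theta-\theta|_\square\le C\sqrt{M/n}. \tag{11}$$

Finally let $d\ge3$. An array whose only nonzero entry is $1$ has norm $(QP^4)^{-1/2}$ in (4). Changing one observation therefore changes $|\hat\theta-\theta|_*$ by at most $C\sqrt Q/n$. Since $Q\le M^{d/2}$, the bounded differences inequality and Lemma 1 complete the proof. ∎

A *slice* of an array is the set of entries with a fixed first index. Its *size* is the root mean square of its entries. Let $\nu(\theta)$ be the average size of the $M$ slices. The next lemma is a form of Littlewood's mixed norm inequality.

**Lemma 3.** $\nu(\theta)\le\min\{|\theta|_2,\ (2M)^{(d-1)/2}|\theta|_\square\}$.

**Proof.** The first bound is the Cauchy–Schwarz inequality. For the second, take independent random sign vectors $u_2,\dots,u_d$, and then choose $u_1$ optimally. Khintchine's inequality, iterated over the $d-1$ vectors, gives

$$|\theta|_\square\ge M^{-d}\,2^{-(d-1)/2}\sum_{k_1}\Big(\sum_{k_2,\dots,k_d}\theta_k^2\Big)^{1/2}=(2M)^{-(d-1)/2}\nu(\theta).\qquad∎$$

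### 6.2. Proof of Theorems 1 and 2

We divide the error into three ranges of levels.

#### 6.2.1. Bound on the retained and omitted levels

A retained level has root mean square error at most $C(M^d/n)^{1/2}$ at each point. By (3) and (11), its expected cut norm error is at most $C(M/n)^{1/2}$. Summing geometric series, the retained levels contribute at most $Cn^{(bd-1)/2}$ to the square root of either quadratic risk. They contribute at most $Cn^{(b-1)/2}$ to the cut norm risk.

By (2), the levels $M>n$ contribute at most $Cn^{-s}$ to each error.

#### 6.2.2. Bound on the thresholded levels

Since $\hat\theta_B$ is feasible in (5), the estimators are always bounded by $Cn^d$. The complement of the event in Lemma 2 therefore contributes $O(n^{-2})$ to each risk.

On that event $\theta_B$ is feasible, so $|\tilde\theta_B|_\infty\le|\theta_B|_\infty+1/n$. For each norm appearing in the constraints, it follows that

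$$|\tilde\theta_B-\theta_B|_\bullet\le2\min\{\tau_\bullet,|\theta_B|_\infty\}+1/n. \tag{12}$$

There are boundedly many blocks per level, so the terms $1/n$ sum to $O(l/n)$.

At $x_0$, only blocks whose subcube contains $x_0$ contribute. For these, (2) holds for all $f\in\Lambda^s(x_0)$. Splitting the sum at $M=(n/l)^{1/(2s+d)}$ gives

$$\sum_M\min(\tau_\infty,M^{-s})\le C(l/n)^{s/(2s+d)}.$$

For $f\in\Lambda^s$, (2) holds for every block. Splitting at $n^{1/(2s+d)}$ and $n^{1/(2s+1)}$, respectively, gives

$$\sum_M\min(\tau_2,M^{-s})\le Cn^{-s/(2s+d)},\qquad\sum_M\min(\tau_\square,M^{-s})\le Cn^{-s/(2s+1)}.$$

With (3) and (12), this proves Theorem 1 and the first two bounds of Theorem 2.

For the last bound, use $|\cdot|_\square\le|\cdot|_*$ and split at $M=(n/l^3)^{2/(4s+d)}$. For large $n$ this is below $n^{2/d}$, so

$$\sum_{M>n^b}\min(\tau_*,M^{-s})\le C\min\big\{n^{-bs},(l^3/n)^{2s/(4s+d)}\big\}.\qquad∎$$

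### 6.3. Proof of Theorem 3

Suppose the conclusion fails for some $s$. We first use $\hat f$ to test uniformity against a family of weak alternatives. We then convert a hypergraph into a sample for that test.

#### 6.3.1. Determination of constants

By continuity, there is a rational $\sigma>\max(s,d/4)$ with $r(s)>\max\{b\sigma,2\sigma/(4\sigma+d)\}$. Choose a rational $\beta$ with

$$\max\Big\{b,\frac2{4\sigma+d}\Big\}<\beta<\frac{r(s)}\sigma. \tag{13}$$

Let $M\to\infty$ through powers of two, and put $n=\lceil M^{1/\beta}\rceil$ and $a=M^{-\sigma}$.

Fix an explicit nonzero smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. Put $\Phi(x)=\prod_i\varphi(x_i)$ and $\kappa=\int\Phi^2$. Call $u=u_1\otimes\cdots\otimes u_d$ *admissible* if $u_i\in[-1,1]^M$ and $|u|_2^2\ge(\log M)^{-3d}$. Define

$$f_u(x)=1+a\sum_ku_k\Phi(Mx-k).$$

Since $\sigma>s$ and $L>1$, all these densities belong to $\Lambda^s$ when $M$ is large.

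For a function $g$, define the array

$$(\Pi g)_k=\kappa^{-1}M^d\int g(x)\Phi(Mx-k)\,dx.$$

Then $\Pi1=0$ and $\Pi f_u=au$. Moreover,

$$|\Pi g|_2\le\kappa^{-1/2}\|g\|_2,\qquad|\Pi g|_\square\le2^d\kappa^{-1}\|g\|_\square. \tag{14}$$

The first bound is Bessel's inequality. For the second, note that the inner product of $\Pi g$ with a product of sign vectors equals $\kappa^{-1}\int g\prod_ih_i(x_i)$, with $|h_i|\le1$. Write the positive and negative parts of each $h_i$ as averages of indicators.

By (6), (13), (14) and Lemma 3, there is a rational $\eta>0$ such that, for large $M$,

$$na^2\le M^{d/2-\eta},\qquad \sup_{f\in\Lambda^s}E|\Pi\hat f-\Pi f|_\square\le aM^{-\eta},\qquad E_0\,\nu(\Pi\hat f)\le\frac{M^{d/2-4\eta}}{\sqrt n}. \tag{15}$$

The first inequality uses $1/\beta-2\sigma<d/2$, and the second uses $r(s)/\beta>\sigma$. For the third, the two cases of (6) bound $\sqrt n\,E_0\nu(\Pi\hat f)$ by

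$$M^{(d-1)/2+b/(2\beta)+o(1)}\qquad\text{and}\qquad M^{bd/(2\beta)+o(1)},$$

respectively, and $b<\beta$.

Monte Carlo integration computes $\Pi\hat f$ in polynomial time, with expected maximal error below any prescribed negative power of $M$. Both $\nu$ and $|\cdot|_\square$ are bounded by $|\cdot|_\infty$. After decreasing $\eta$, we may therefore assume that (15) holds for the computed array, which we also denote by $\Pi\hat f$.

#### 6.3.2. From an estimator to a test

**Lemma 4.** *There is a polynomial time test, using at most $2M^{d/2-\eta}/a^2$ observations, whose rejection probability tends to zero under the uniform density and to one under $f_u$, uniformly over admissible $u$.*

**Proof.** Put

$$q=\Big\lfloor\frac{M^{d/2-\eta}}{na^2}\Big\rfloor\ge1,\qquad t=\frac{M^{d/2-3\eta}}{\sqrt n}.$$

Then $qna^2\ge M^{d/2-\eta}/2$. For an array $\theta$, let $[\theta]$ be obtained by setting to zero every slice of size greater than $t$. Thus $|[\theta]|_2\le t$.

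Use $2qn$ observations. Divide the first half into $q$ samples of size $n$, and compute $\Pi\hat f$ from each. Call the results $\theta^1,\dots,\theta^q$. Compute $\zeta^1,\dots,\zeta^q$ in the same way from independently simulated uniform samples. Let $p_j$ be the fraction of slices of $\theta^j$ with size greater than $t$, and put

$$p=\frac1q\sum_jp_j,\qquad w=\frac1q\sum_j\big([\theta^j]-[\zeta^j]\big).$$

From the second half $X'_1,\dots,X'_{qn}$, compute

$$S=\frac1{\kappa qn}\sum_{m=1}^{qn}\sum_kw_k\Phi(MX'_m-k).$$

Reject if at least one of the following holds:

$$p>M^{-\eta/2},\qquad|w|_2^2>M^\eta t^2/q,\qquad S>a^2M^{-\eta/2}. \tag{16}$$

Condition on everything except the second half of the sample. The mean of $S$ is zero under the uniform density and $a\langle w,u\rangle$ under $f_u$. Both densities are at most $2$. Whenever the second condition in (16) fails, the conditional variance of $S$ is therefore at most

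$$\frac{2|w|_2^2}{\kappa qn}\le\frac{CM^{d-5\eta}}{q^2n^2}\le Ca^4M^{-3\eta}. \tag{17}$$

Under the uniform density, (15) gives $E_0p\le E_0\nu(\Pi\hat f)/t\le M^{-\eta}$. The summands of $w$ are independent and centered, so $E_0|w|_2^2\le4t^2/q$. Markov's inequality and (17) show that the rejection probability tends to zero.

Now let the density be $f_u$. Let $u^j$ be $u$ with the slices removed from $\theta^j$ set to zero. Although $u^j$ depends on the data, it is still a product of vectors in $[-1,1]^M$. Hence, for every realization,

$$\langle[\theta^j],u\rangle=\langle\theta^j,u^j\rangle\ge a\langle u,u^j\rangle-|\theta^j-au|_\square\ge a(|u|_2^2-p_j)-|\theta^j-au|_\square .$$

For the same reason, $|\langle[\zeta^j],u\rangle|\le|\zeta^j|_\square$. Averaging over $j$ gives

$$a\langle w,u\rangle\ge a^2\big((\log M)^{-3d}-p-\Delta\big),\qquad \Delta=\frac1{aq}\sum_j\big(|\theta^j-au|_\square+|\zeta^j|_\square\big).$$

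Both $f_u$ and $1$ belong to $\Lambda^s$, so $E\Delta\le2M^{-\eta}$ by (15). Thus $\Delta\le M^{-\eta/2}$ with probability tending to one.

Suppose this holds and the first two conditions in (16) fail. Then, for large $M$, the conditional mean of $S$ is at least $a^2(\log M)^{-3d}/2$. By (17), the third condition holds with conditional probability tending to one. All these bounds are uniform in $u$. ∎

#### 6.3.3. From a hypergraph to a sample

The first three steps below use known devices: Gaussianization [21], orthogonal rotation [5] and Gaussian cloning [6]. The use of planted clique for statistical lower bounds goes back to [7].

**Lemma 5.** *Choose $\gamma\in(0,1/2)$ so that $\rho=(1/2-\gamma)d$ is smaller than $\min(\eta,2\sigma-d/2)$. Given a hypergraph on $V$ vertices, let $M$ be the largest power of two not exceeding $V/d$. For any $n_1\le2M^{d/2-\eta}/a^2$, one can generate $n_1$ points in polynomial time with the following property. Up to $o(1)$ in total variation, they form a uniform sample under the null of HPC$_d$, and a sample from $f_u$, for a random admissible $u$, under the alternative.*

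**Proof.** Fix $d$ disjoint sets of $M$ vertices, and retain the $M^d$ potential hyperedges with one vertex in each set. Under the alternative, let $S_i$ be the intersection of the clique with the $i$th set. With probability tending to one, $cM^\gamma\le|S_i|\le CM^\gamma$ for every $i$.

*Step 1.* Let $\mu=1/\log M$, and let $h_0,h_1$ be the densities of $N(0,1)$ and $N(\mu,1)$. Put $h=\min(h_1,2h_0)$ and $\epsilon=1-\int h$. The inequality $h_1(x)>2h_0(x)$ requires $x>(\log2)/\mu$, so $\epsilon\le e^{-c\log^2M}$.

Replace each absent hyperedge by an independent draw from the density $(2h_0-h)/(1+\epsilon)$. Replace each present one by a draw from $h+\epsilon(2h_0-h)/(1+\epsilon)$. The average of these two densities is $h_0$, and the second is within $\epsilon$ of $h_1$ in total variation.

Up to an error of $M^d\epsilon=o(1)$, we obtain an array of independent normal variables with unit variance. Its mean is zero under the null, and $\mu\,1_{S_1}\otimes\cdots\otimes1_{S_d}$ under the alternative, given the clique.

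*Step 2.* Let $H$ be an $M\times M$ Hadamard matrix, and let $D_i$ be independent diagonal matrices of random signs. Apply the orthogonal matrix $HD_i/\sqrt M$ in the $i$th index. Given the $D_i$, the noise distribution is unchanged. The mean under the alternative becomes $\alpha u$, where

$$u_i=\frac{HD_i1_{S_i}}{M^{\gamma/2}\log M},\qquad\alpha=(\log M)^{d-1}M^{(\gamma-1)d/2}.$$

By Hoeffding's inequality, all entries of the $u_i$ lie in $[-1,1]$ with probability tending to one. The mean square of the entries of $u_i$ is $|S_i|/(M^\gamma\log^2M)$. Hence $u$ is admissible with probability tending to one. Also $\alpha^2\ge M^{-d/2-\rho}$.

*Step 3.* Put $a'=a\sqrt{\pi/2}$ and $m=\lfloor\alpha^2/a'^2\rfloor$. Then

$$m\ge cM^{2\sigma-d/2-\rho},$$

which is a positive power of $M$. Let $\lambda=a'\sqrt m/\alpha\le1$. Replace each entry $Z_k$ by $\lambda Z_k+\sqrt{1-\lambda^2}\,Z'_k$, where $Z'_k$ is a fresh standard normal variable.

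Append $m-1$ more fresh standard normal variables, and apply an orthogonal matrix whose first column has all entries $m^{-1/2}$. For each cell $k$, this gives $m$ independent $N(a'u_k,1)$ variables. Their signs have mean $au_k+O(a^3)$. Under the null, the signs have mean zero.

*Step 4.* Draw $n_1$ cells independently and uniformly, and attach to each an unused sign from that cell. The expected number of draws of a given cell is

$$n_1/M^d\le2M^{2\sigma-d/2-\eta}\le CmM^{\rho-\eta}.$$

The probability that some cell runs out of signs is therefore at most $M^d(CM^{\rho-\eta})^m=o(1)$. In that event use arbitrary signs.

Replacing the mean of each sign used by exactly $au_k$ changes the joint law by squared Hellinger distance at most

$$Cn_1a^6\le CM^{d/2-4\sigma}=o(1).$$

Finally, given a cell $k$ and its sign $\xi$, draw a point in that cell with density $M^d\{1+\xi\Phi(Mx-k)\}$. Averaging over the cell and the sign gives $f_u$ under the alternative and $1$ under the null.

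These steps use only linear algebra and sampling from explicit densities. The signs are stable under small rounding errors, and only polynomially many digits of the output are read. As in [21], polynomial precision therefore adds only $o(1)$ to the total variation error. ∎

Apply the test of Lemma 4 to the points generated by Lemma 5, with $n_1=2qn$. This distinguishes the two hypergraph distributions in polynomial time, with both error probabilities tending to zero. That contradicts HPC$_d$, and Theorem 3 is proved. ∎

### 6.4. Proof of Theorem 4

Let $r_0$ and $r_2$ be the exponents of $E_0\|\hat f-1\|_\square$ and $E_0\|\hat f-1\|_2^2$. Put

$$b=\max\Big\{0,\ \min\Big(1,\ 1-2r_0,\ \frac{1-r_2}{d}\Big)\Big\}.$$

Then $(1-b)/2\ge\min(r_0,1/2)$ and $1-bd\ge\min(r_2,1)$.

Fix $s\in[d/4,N]$. The uniform density belongs to $\Lambda^s$. Together with the minimax lower bound, this shows that the exponent of the maximum integrated risk of $\hat f$ is at most

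$$\min\Big\{r_2,\frac{2s}{2s+d}\Big\}\le\min\Big\{1-bd,\frac{2s}{2s+d}\Big\}.$$

The same bound holds for the largest pointwise risk, which dominates the integrated risk. By Theorem 2, $\hat f_b$ attains the right side under both losses.

In the same way, $r(s)\le\min\{r_0,s/(2s+1)\}\le(1-b)/2$. If $b<1$, one of the conditions in (6) holds, and Theorem 3 gives

$$r(s)\le\min\Big\{\frac{1-b}2,\ \max\Big(bs,\frac{2s}{4s+d}\Big)\Big\}.$$

If $b=1$, this inequality holds because $r(s)\le0$. By Theorem 2, the cut norm exponent of $\hat f_b$ is at least the right side. ∎
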